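# Learning Markov Equilibria of Major-Minor Mean Field Games with Polynomial Dependence on the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Major-minor mean field games (M3FGs) describe a large population facing one influential player. The existing convergence theorem for fictitious play in M3FGs concerns a continuous learning flow over exponentially many histories, and its hypotheses have been verified only when the two sides do not interact. It does not cover the tabular algorithm used in practice. We prove convergence for a discrete, tabular fictitious play whose policies depend only on the current states and mean field. For a monotone population, we allow arbitrary influence in either one direction, or mutual influence with an adversarial major player. The learned piecewise constant policies are approximate equilibria of every subgame, in the limit and with finitely many players, against all deviations. The required number of iterations, grid resolution and population size are polynomial in the horizon. An example shows that our exponent in the grid size is optimal and that the earlier tabular algorithm can fail on every grid.

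## 1 Introduction

Computing equilibria of stochastic games becomes harder as the number of agents grows. Mean field games (MFGs) avoid this growth by replacing the agents with their distribution (Lasry and Lions 2007; Huang, Malhamé, and Caines 2006). Under Lasry–Lions monotonicity, fictitious play (FP) converges in continuous learning time (Perrin et al. 2020). Discrete proximal methods now also have guarantees (Isobe, Abe, and Ariu 2024; Aydın, Başar, and Saldi 2026; Bayraktar et al. 2026).

A major player makes the mean field (MF) random, so policies must react either to her history or to the MF itself. Cui et al. (2024) introduced discrete-time M3FGs and proved that FP has exploitability $O(1/\tau)$ at learning time $\tau$ (their Theorem 2). Three gaps remain.

1. That theorem treats continuous learning time and policies indexed by exponentially many histories. Their tabular algorithm on a partition of the simplex has no convergence proof.
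2. Two of its hypotheses are inequalities along the unknown learning trajectory. They are jointly verified only when neither side affects the other.
3. Their finite-player and discretization bounds require Lipschitz policies, whereas the learned policies are piecewise constant. The proofs also give constants exponential in the horizon.

Policies that read the MF have been learned with neural networks (Perrin et al. 2022; Wu et al. 2024; Lambrecht and Laurière 2026). In diffusion models, Meynard (2026a) gives an extragradient method for jointly monotone major-minor games with sufficiently large common noise. Meynard (2026b) proves convergence of FP, without a rate, in potential games with common noise. Without a major player, Höfer, Soner, and Yılmaz (2025) connect finite and limiting Markov perfect equilibria on short horizons, and J. Cui and Dang (2026) approximate the master equation away from the boundary of the simplex. We know of no earlier guarantee for learning MF-dependent policies by FP at a cost polynomial in the horizon, even with common noise alone.

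We address all three gaps with a smoothed FP that runs backward in time. The main difficulty is that errors in continuation values can be amplified at each of the $T$ backward steps. We instead track regrets, which only add up. Monotonicity bounds the oscillation of the payoffs by the regret, the learning rule bounds the regret by that oscillation, and the two estimates close.

Several ingredients are known:

- smoothed FP (Fudenberg and Levine 1995) and its joint form for MFGs (Muller et al. 2022);
- regret bounds in terms of payoff variation (Hazan and Kale 2010);
- backward no-regret learning in Markov games (Li et al. 2022; Daskalakis, Golowich, and Zhang 2023), and the collapse of coarse correlated equilibria to Nash equilibria (Kalogiannis and Panageas 2023);
- entropy regularization of zero-sum games (Cen, Wei, and Chi 2021), which Sokota et al. (2023) use to make public beliefs a sufficient state;
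- testing a population-dependent value function in the finite game (Cardaliaguet et al. 2019).

## 2 Major-Minor Mean Field Games

We use the model of Cui et al. (2024), and also allow rewards to depend on the population's actions.

*Notation: $\|\cdot\|$ is the $L_1$ norm, $\langle\cdot,\cdot\rangle$ the usual pairing, and $H$ the Shannon entropy. The letter $C$ denotes absolute constants, which may change between lines.*

### 2.1 Finite Player Game

There are $N$ minor players with states $x\in\mathcal X$ and actions $u\in\mathcal U$, and a major player with states $z\in\mathcal X^0$ and actions $b\in\mathcal U^0$. All four sets are finite. At times $t=0,\dots,T-1$ the players act simultaneously.

Let $\nu^N_t$ be the empirical state-action distribution of the minor players and $\mu_t^N$ its state marginal. A minor player at $(x,u)$ receives $r(z,b,\nu^N_t)(x,u)$, and the major player receives $r^0(z,b,\nu_t^N)$. States then move independently according to kernels $P$ and $P^0$. Each player maximizes her expected total reward. *Markov policies* have the form $\pi_t(x,z,\mu)\in\mathcal P(\mathcal U)$ and $\pi^0_t(z,\mu)\in\mathcal P(\mathcal U^0)$.

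### 2.2 Mean Field Game

In the limiting game, denoted $N=\infty$, the MF follows
$$\nu_t=\mu_t\otimes\pi_t(\cdot,z_t,\mu_t),\qquad \mu_{t+1}=\nu_tP_{z_t,b_t},$$
where $\nu P_{z,b}=\sum_{x,u}\nu(x,u)P(\cdot\mid x,u,z,b)$. A single minor player does not affect it.

**Definition 1.** A pair of Markov policies is *$\varepsilon$-perfect* for $N\in\mathbb N\cup\{\infty\}$ if, from every time and configuration of states, no player gains more than $\varepsilon$ by deviating alone. Deviations may depend on the entire past of all players.

This implies the approximate Nash properties of Cui et al. (2024). As in their work, the *total exploitability* is the sum of the largest minor and major gains in the limiting game, from given initial distributions.

## 3 Theoretical Setting

**Continuity and monotonicity assumptions.** The first assumption is Assumption 4(a) of Cui et al. (2024).

**Assumption 1.** The kernels $P(x'\mid x,u,z,b)$ and $P^0(z'\mid z,b)$ do not depend on the MF.

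**Assumption 2.** Rewards lie in $[-1,1]$. There are $L\ge1$, $\lambda\in[0,1]$ and a seminorm $\|\cdot\|_\circ\le\|\cdot\|$ such that all rewards are $L$-Lipschitz in $\nu$ for $\|\cdot\|_\circ$, and
$$\langle r(z,b,\nu)-r(z,b,\nu'),\nu-\nu'\rangle\le-\lambda\|\nu-\nu'\|_\circ^2\qquad\text{for all }z,b,\nu,\nu'.$$

The value $\lambda=0$ is allowed, and separability is not required. For separable rewards, take $\|\cdot\|_\circ$ to be the $L_1$ norm of the state marginal. The inequality is then the usual (strong, if $\lambda>0$) Lasry–Lions condition.

**Coupling with the major player.** We replace the conditions along the learning trajectory by a condition on the data.

**Assumption 3.** One of the following holds.

- **(a) Major affects minors.** The reward $r^0$ does not depend on $\nu$.
- **(b) Minors affect major.** The major state has an exogenous component, possibly trivial, whose transition law depends only on that component. The data $P$ and $r$ depend on $(z,b)$ only through this component.
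- **(c) Adversarial major.** For all $z,b,\nu,\nu'$,
$$r^0(z,b,\nu')-r^0(z,b,\nu)+\langle r(z,b,\nu),\nu'-\nu\rangle\ge0 .$$

The sufficient conditions in Remark 2 of Cui et al. (2024) require (a) and (b) *together*, while we need only one. Case (a) includes common noise. Case (c) holds whenever $r=\nabla_\nu\Phi$ and $r^0=-\Phi$ with $\Phi(z,b,\cdot)$ concave. An example, up to scaling, is a congested population under attack:
$$r=a(x,u,z,b)-\mu(x),\qquad r^0=-\langle\nu,a(\cdot,\cdot,z,b)\rangle+\tfrac12\sum_x\mu(x)^2-\mathrm{cost}(z,b).$$

**Remark 1.** Some coupling condition is needed. When $|\mathcal X|=|\mathcal X^0|=T=1$, Assumptions 1 and 2 admit every bimatrix game with payoffs in $[-1,1]$. Corollary 1 below would then give a fully polynomial approximation scheme for bimatrix Nash equilibria. No such scheme exists unless PPAD is solvable in polynomial time (Chen, Deng, and Teng 2009).

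## 4 Fictitious Play

### 4.1 Fictitious Play on the Projected Mean Field

A *$\delta$-partition* divides $\mathcal P(\mathcal X)$ into $M$ cells of diameter at most $\delta$, each containing a representative. A *node* $(t,z,\hat\mu)$ consists of a time, a major state and a representative. Tables defined on nodes are extended to all $\mu$ as constants on cells.

Let $\ell=\max(1,\log|\mathcal U|,\log|\mathcal U^0|)$ and fix a temperature $0<\eta\le1/\ell$. Define
$$\varphi(y)=\eta\log\sum_ie^{y_i/\eta},\qquad \mathrm{sm}(y)=\nabla\varphi(y),$$
so that $\mathrm{sm}(y)$ is the logit response to the payoff vector $y$. Fix a case of Assumption 3 that holds, and set
$$(\kappa,\alpha)=(0,\max(\eta,\lambda))\ \text{ in cases (a), (b)},\qquad(\kappa,\alpha)=(1,\eta)\ \text{ in case (c)}.$$

Given tables $V_{t+1}$ and $V^0_{t+1}$, the stage payoffs at a node are
$$Q[\nu,p](x,u)=\sum_bp(b)\Big(r(z,b,\nu)(x,u)+\sum_{x',z'}P(x'|x,u,z,b)P^0(z'|z,b)V_{t+1}(x',z',\nu P_{z,b})\Big),$$
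$$Q^0[\nu](b)=r^0(z,b,\nu)+\sum_{z'}P^0(z'|z,b)V^0_{t+1}(z',\nu P_{z,b}).$$

At each node, the players respond to a discounted empirical distribution of past play. For a step size $\gamma$, the final weights are $w_0=(1-\gamma)^n$ and $w_k=\gamma(1-\gamma)^{n-k}$ for $1\le k\le n$. They sum to one. Bold symbols stack the minor and major vectors, as in $\mathbf y=(y,y^0)$.

**Algorithm 1: Backward smoothed fictitious play.** Set $V_T=V_T^0=0$. For $t=T-1,\dots,0$ and each node $(t,z,\hat\mu)$:

1. Start from $\mathbf y_{(0)}=0$. For $k=0,\dots,n$, with $\gamma_0=1$ and $\gamma_k=\gamma$ otherwise, compute
$$\pi_{(k)}(x)=\mathrm{sm}(y_{(k)}(x,\cdot)),\qquad p_{(k)}=\mathrm{sm}(y^0_{(k)}),\qquad\nu_{(k)}=\hat\mu\otimes\pi_{(k)},$$
$$\mathbf Q_{(k)}=\big(Q[\nu_{(k)},p_{(k)}],Q^0[\nu_{(k)}]\big),\qquad \mathbf y_{(k+1)}=(1-\gamma_k)\mathbf y_{(k)}+\gamma_k\mathbf Q_{(k)}.$$
2. Store
$$V_t(x,z,\hat\mu)=\varphi(y_{(n+1)}(x,\cdot)),\qquad V^0_t(z,\hat\mu)=\varphi(y^0_{(n+1)})-\kappa\eta\sum_kw_k\langle\hat\mu,H(\pi_{(k)})\rangle .$$
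3. Output $(\pi_{(j)},p_{(j)})$ at this node, where $j\in\{1,\dots,n\}$ minimizes $\|\mathbf Q_{(j)}-\mathbf y_{(j)}\|_\infty+\|\mathbf Q_{(j)}-\mathbf y_{(n+1)}\|_\infty$.

The algorithm is deterministic and makes $(n+1)TM|\mathcal X^0|$ stage evaluations. This is the order of cost of $n$ iterations of the tabular algorithm of Cui et al. (2024). The output policies use neither memory nor a correlation device.

### 4.2 Convergence and Approximation Guarantees

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let Assumptions 1–3 hold, and let*
$$0<\eta\le\frac1\ell,\qquad0<\gamma\le\frac{c\,\alpha\eta}{L^2T^3},\qquad n\ge\frac1\gamma .$$
*For every $\delta$-partition and every $N\in\mathbb N\cup\{\infty\}$, the output of Algorithm 1 is $\varepsilon$-perfect in the original, unregularized game, with*
$$\varepsilon=2\eta\ell T+\frac{CL^2T^3}{\alpha}\left(e^{-\gamma n/2}+T\delta+\sqrt{\frac{|\mathcal X||\mathcal U|}{N}}\right).$$
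*The players' expected remaining rewards are within $\varepsilon$ of the tables $V$ and $V^0$.*

The proof occupies Appendices A–D. Taking $\eta=\varepsilon/(4\ell T)$ and the largest admissible $\gamma$ gives the following.

**Corollary 1.** *Let Assumptions 1–3 hold and $\varepsilon\in(0,1]$. With these choices the output is $\varepsilon$-perfect as soon as*
$$n\ge\frac{CL^2T^5\ell^2}{\varepsilon^2}\log\frac{2LT\ell}{\varepsilon},\qquad\delta\le\frac{\varepsilon^2}{CL^2T^5\ell},\qquad N\ge\frac{C|\mathcal X||\mathcal U|L^4T^8\ell^2}{\varepsilon^4}.$$
*In cases (a) and (b) with $\lambda>0$, it suffices that*
$$n\ge\frac{CL^2T^4\ell}{\lambda\varepsilon}\log\frac{2LT}{\lambda\varepsilon},\qquad\delta\le\frac{\lambda\varepsilon}{CL^2T^4},\qquad N\ge\frac{C|\mathcal X||\mathcal U|L^4T^6}{\lambda^2\varepsilon^2}.$$

The second regime gives the error $\tilde O(1/n+\delta+1/\sqrt N)$. Cui et al. (2024) obtain these three rates separately, for the continuous flow and for Lipschitz policies. Here they hold together for the policies actually computed. A regular grid has $M\le(C|\mathcal X|/\delta)^{|\mathcal X|-1}$ cells, so for fixed $|\mathcal X|$ the total work is polynomial in $T$, $1/\varepsilon$ and all other model sizes.

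**Remark 2.** In the first regime the iteration rate is $\tilde O(n^{-1/2})$. It is not directly comparable with $O(1/\tau)$, because a continuous-time rate does not bound the number of iterations. Discrete FP can be much slower than its flow, even in matrix games (Daskalakis and Pan 2014).

## 5 Example Problem

**Inspection game.** Let $T=2$, $\mathcal X=\mathcal U=\mathcal U^0=\{0,1\}$ and $\mathcal X^0=\{1,\dots,M\}\cup\{\dagger\}$. The initial major state is uniform on $\{1,\dots,M\}$, and the transitions are $x'=u$ and $z'=\dagger$. With $c_z=\frac14+\frac{z-1/2}{2M}$, the rewards are
$$r=c_zu,\quad r^0=-c_z\,\nu(u=1)\quad\text{for }z\ne\dagger,$$
$$r=-bx,\quad r^0=b\big(\mu(1)-\tfrac12\big)\quad\text{for }z=\dagger .$$
Minor players choose whether to offend for a gain $c_z$, and the major player then chooses whether to inspect.

Assumptions 1, 2 and 3(c) hold with $L=1$ and $\lambda=0$. The major player cannot influence her first reward. Deleting it changes no incentives and gives a game in exactly the format of Cui et al. (2024).

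**Theorem 2.** *Consider the inspection game with $M\ge32$.*

1. *Partition $\mathcal P(\mathcal X)$ into $M$ equal intervals, so that $\delta=2/M$. Every pair of Markov policies that is constant on cells has total exploitability at least $\sqrt\delta/64$.*
2. *For every partition, initialization and tie-breaking rule, every iterate $n\ge1$ of Algorithm 1 of Cui et al. (2024) has total exploitability at least $1/48$.*

The proof is in Appendix E. By the first part, the requirement $\delta\lesssim\varepsilon^2$ in Corollary 1 is optimal among bounds that are, like ours, uniform in $|\mathcal X^0|$. By the second, the earlier algorithm has to be modified to obtain Theorem 1.

## 6 Conclusion and Discussion

A tabular FP learns approximate Markov perfect equilibria of monotone M3FGs with one-way or adversarial coupling, with polynomial dependence on the horizon.

Some limits remain. Assumption 3 covers the cases in which the trajectory conditions of Cui et al. (2024) were verified, but we do not claim that those conditions imply it. Our finite-player bound uses monotonicity and MF-independent kernels, which their bound for Lipschitz policies does not need. The table is still exponential in $|\mathcal X|$. Finally, we do not know whether the exponents in $n$ and $N$ are optimal.

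## Appendix A: Regret of Smoothed Fictitious Play

In Appendices A–C we use only $\gamma\le1/2$ and $n\ge1/\gamma$, so the constants there do not depend on $c$.

The function $\varphi$ is $1$-Lipschitz for $\|\cdot\|_\infty$ and satisfies $\max y\le\varphi(y)\le\max y+\eta\ell$. For probability vectors $a$,
$$\langle a,y\rangle+\eta H(a)=\varphi(y)-\eta\,\mathrm{KL}(a\,\|\,\mathrm{sm}(y)),\tag{1}$$
and Hoeffding's lemma gives
$$\varphi(y+v)\le\varphi(y)+\langle\mathrm{sm}(y),v\rangle+\|v\|_\infty^2/(2\eta).\tag{2}$$

Since $\eta\ell\le1$, backward induction gives $|V_t|,|V_t^0|\le2(T-t)$, so all stage payoffs are bounded by $2T$. Also $\mathbf y_{(n+1)}=\sum_kw_k\mathbf Q_{(k)}$. Define the largest payoff oscillation $S$ and the regret level $\rho$ by
$$S=\max_{\text{nodes}}\ \min_{\mathbf c}\Big(\sum_{k=0}^nw_k\|\mathbf Q_{(k)}-\mathbf c\|_\infty^2\Big)^{1/2},\qquad\rho=4Tw_0+\frac{8\gamma S^2}{\eta}.\tag{3}$$

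**Lemma 1.** *At every node and for every $x$,*
$$\varphi(y_{(n+1)}(x,\cdot))\le\sum_kw_k\big[\langle\pi_{(k)}(x),Q_{(k)}(x,\cdot)\rangle+\eta H(\pi_{(k)}(x))\big]+\rho,$$
*and the same holds for $(y^0,p,Q^0)$. The minimum in step 3 is at most $9S$.*

*Proof.* Let $\mathbf c$ attain the minimum in (3) at this node. Put $a_k=\|\mathbf Q_{(k)}-\mathbf c\|_\infty$ and $e_k=\|\mathbf y_{(k)}-\mathbf c\|_\infty$. Then $e_1=a_0$, and $e_{k+1}\le(1-\gamma)e_k+\gamma a_k$ for $k\ge1$. Convexity of the square gives
$$e_{k+1}^2\le\frac{(1-\gamma)^2}{1-\gamma/2}e_k^2+2\gamma a_k^2\le(1-\gamma)\Big(1-\frac\gamma2\Big)e_k^2+2\gamma a_k^2 .$$
Multiply by $(1-\gamma)^{n-k}$ and sum over $1\le k\le n$. Telescoping yields
$$\frac{1-\gamma}2\sum_{k\ge1}w_ke_k^2\le w_0a_0^2+2\sum_{k\ge1}w_ka_k^2\le2S^2.$$
By Minkowski's inequality,
$$\sum_{k\ge1}w_k\|\mathbf Q_{(k)}-\mathbf y_{(k)}\|_\infty^2\le(1+\sqrt8)^2S^2\le16S^2.\tag{4}$$

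Suppress $x$, and let $R_k$ be the bracket in the statement. For $k\ge1$, (1) and (2) give
$$\varphi(y_{(k+1)})\le(1-\gamma)\varphi(y_{(k)})+\gamma R_k+\frac{\gamma^2}{2\eta}\|Q_{(k)}-y_{(k)}\|_\infty^2 .$$
Since $\pi_{(0)}$ is uniform, $\varphi(y_{(1)})\le R_0+4T$. Unrolling the recursion and using (4) proves the regret bound. The argument for the major player is identical.

Finally, $e_{n+1}\le S$. By (4), the criterion of step 3 has $w$-weighted $L_2$ norm at most $4S+2S$ over $k\ge1$. These indices carry weight $1-w_0\ge1/2$, so the minimum is at most $6\sqrt2S\le9S$. ∎

## Appendix B: Replay and Reference Equilibrium

Fix a node $(t,z,\hat\mu)$ and any $\mu\in\mathcal P(\mathcal X)$, and put
$$\theta=\|\mu-\hat\mu\|+T\delta.$$

A *path* is a sequence $\xi=(z_s,b_s)_{t\le s<T}$ with $z_t=z$. Its *history* at time $s$ is $(z_t,b_t,\dots,b_{s-1},z_s)$. A minor history policy assigns a decision rule $\mathcal X\to\mathcal P(\mathcal U)$ to every history, and a major history policy assigns an element of $\mathcal P(\mathcal U^0)$.

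By Assumption 1, a major history policy determines a law on paths. A minor history policy determines, for each path, the conditional law of the trajectory $(x_s,u_s)_s$ of one minor player started from $\mu$. We abbreviate $r_s(\nu)=r(z_s,b_s,\nu)$, and likewise $r_s^0$. The *soft payoff* of a player adds $\eta$ times the entropy of her action distribution to each stage reward.

**The replay.** Draw independent indices $k_t,\dots,k_{T-1}$ with law $w$. In Appendices B and C, $\mathbb E$ is the expectation over these indices. Along each path, start from $\hat\mu_t=\hat\mu$, let $(\pi_s,p_s)$ be iterate $k_s$ of the node $(s,z_s,\hat\mu_s)$, and put $\nu_s=\hat\mu_s\otimes\pi_s$. Let $\hat\mu_{s+1}$ be the representative of the cell containing $\nu_sP_{z_s,b_s}$.

For fixed indices, $\pi$ and $p$ are history policies. Write $q$ for the path law, $\Lambda$ for the conditional trajectory law, and $m_s$ for the law of $(x_s,u_s)$ under $\Lambda$. Stochastic kernels do not increase $L_1$ distances, and each projection adds at most $\delta$. Hence
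$$\|m_s-\nu_s\|\le\theta.\tag{5}$$

In the replay, the minor stage reward is $r_s(\nu_s)$ and the major stage reward is $r_s^0(\nu_s)-\kappa\eta\langle\hat\mu_s,H(\pi_s)\rangle$. A history policy depending on the indices is *blind* if its decision at time $s$ uses only $k_t,\dots,k_{s-1}$.

**Lemma 2.** *Against the replay, the best expected soft payoff of a blind minor policy started at $x$ is $V_t(x,z,\hat\mu)$, and the policy $\pi$ earns at least $V_t(x,z,\hat\mu)-T\rho$. Conditionally on $k_t=k$ and $(x_t,u_t)=(x,u)$, and without the first entropy bonus, the best blind payoff is $Q_{(k)}(x,u)$.*

*The corresponding statements hold for the major player with $V^0_t$ and $p$, and, when $\kappa=0$, with $Q^0_{(k)}$.*

*Proof.* The index $k_s$ is independent of the current states and of all earlier play. For a blind action distribution $a$, the conditional expectation of the soft stage reward plus $V_{s+1}$ is therefore $\langle a,y_{(n+1)}(x_s,\cdot)\rangle+\eta H(a)$. By (1), this is at most $V_s$, with equality for the blind choice $a=\mathrm{sm}(y_{(n+1)}(x_s,\cdot))$.

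Under $\pi$, the same conditional expectation is $\sum_kw_kR_k\ge V_s-\rho$, by Lemma 1. Backward induction proves the minor statements. For the major player the computation is the same, since step 2 subtracts exactly the mean of her additional stage term. ∎

**The reference equilibrium.** Given history policies $(\pi^*,p^*)$, define $q^*,\Lambda^*,m_s^*$ as above. Use the stage rewards $r_s(m_s^*)$ and $r^0_s(m_s^*)-\kappa\eta\langle m^*_s,H(\pi^*_s)\rangle$, where $H(\pi_s^*)$ is a function of $x$.

Backward induction with $\varphi$ and $\mathrm{sm}$ gives soft best responses at all histories, and they are continuous in $(\pi^*,p^*)$. Brouwer's theorem provides a fixed point. We fix one for each $(t,z,\mu)$, independently of $\hat\mu$, and write $Q^*,V^*,Q^{0*},V^{0*}$ for its soft values at time $t$.

**Consequences of one-way coupling.** We record two facts.

- In case (a), backward induction shows that at every node all $Q^0_{(k)}$ equal the soft action values of the major player's own control problem. Thus $q=q^*$ unless some $k_s=0$, an event of probability at most $Tw_0\le\rho/4$.
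- In case (b), backward induction shows that the minor tables and iterates depend on $z$ only through its exogenous component. The soft best response preserves the class of minor policies that depend only on exogenous histories, so we choose $\pi^*$ in this class. Then $\nu_s,\Lambda,\Lambda^*$ and the minor maximizers in Lemma 2 depend on $\xi$ only through the exogenous path. That path has the same law under every major policy.

## Appendix C: Stability of the Value Functions

Set
$$K=\frac{L^2T^2}{\alpha},\qquad\Gamma(\theta)=K\theta+\sqrt{KT\rho},$$
and define the random distances
$$D=\frac1T\Big\langle q^*,\sum_s\|\nu_s-m_s^*\|_\circ\Big\rangle,\qquad G=\langle q^*,\|\Lambda-\Lambda^*\|\rangle .$$
By (5), $D\le\theta+G$. Let
$$d=\begin{cases}D+\|q-q^*\|&\text{in case (a)},\\ D&\text{in case (b)},\\ \theta+G+\|q-q^*\|&\text{in case (c)}.\end{cases}$$

**Lemma 3.** *We have $LT(\mathbb Ed^2)^{1/2}\le C\,\Gamma(\theta)$. In case (c), also $|V_t^0(z,\hat\mu)-V^{0*}|\le2T\rho+4LT\theta$.*

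*Proof.* Define the path functions $A=\eta\sum_s\langle m_s,H(\pi_s)\rangle$, $A^*=\eta\sum_s\langle m^*_s,H(\pi^*_s)\rangle$, and
$$f=\sum_s\langle r_s(\nu_s),m_s^*-m_s\rangle+A^*-A,\qquad f^*=\sum_s\langle r_s(m^*_s),m_s-m_s^*\rangle+A-A^* .$$
Here $f$ is the gain from switching to $\pi^*$ in the replay, and $f^*$ is the gain from switching to $\pi$ in the reference equilibrium.

The policy $\pi^*$ is blind, so Lemma 2 gives
$$\mathbb E\langle q,f\rangle\le T\rho.\tag{6}$$
In the reference equilibrium, telescope (1) and use the chain rule for relative entropy. Together with the inequalities of Pinsker and Jensen, this gives
$$\langle q^*,f^*\rangle=-\eta\langle q^*,\mathrm{KL}(\Lambda\|\Lambda^*)\rangle\le-\tfrac\eta2G^2.\tag{7}$$

*Cases (a) and (b).* In case (b), $\langle q,f\rangle=\langle q^*,f\rangle$. In case (a), $|f|\le3T$ and $\mathbb E\|q-q^*\|\le\rho/2$. In both cases, (6) therefore implies $\mathbb E\langle q^*,f\rangle\le3T\rho$.

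By Assumption 2 and (5),
$$f+f^*=\sum_s\langle r_s(\nu_s)-r_s(m_s^*),(m_s^*-\nu_s)+(\nu_s-m_s)\rangle\ge\sum_s\big(\lambda\|\nu_s-m_s^*\|_\circ^2-L\theta\|\nu_s-m_s^*\|_\circ\big).$$
Thus $\langle q^*,f+f^*\rangle\ge\lambda D^2-LT\theta D$. Combining this with (7) and $G^2\ge D^2/2-\theta^2$ gives
$$\tfrac\alpha4\,\mathbb ED^2\le3T\rho+\tfrac\eta2\theta^2+LT\theta\,\mathbb ED .$$
Since $\eta\le\alpha\le1$, solving the quadratic inequality yields
$$(\mathbb ED^2)^{1/2}\le C\big(LT\theta/\alpha+\sqrt{T\rho/\alpha}\big)=C\,\Gamma(\theta)/(LT).$$
In case (a) we add $\mathbb E\|q-q^*\|^2\le\rho$ to conclude.

*Case (c).* Define
$$g=\sum_sr_s^0(m_s)-A,\qquad g^*=\sum_sr^0_s(m_s^*)-A^*,\qquad\hat g=\sum_s\big(r^0_s(\nu_s)-\eta\langle\hat\mu_s,H(\pi_s)\rangle\big).$$
By (5), $|\hat g-g|\le2LT\theta$. Apply Assumption 3(c) to the pairs $(m_s^*,m_s)$ and $(m_s,m_s^*)$. In the second application, replace $r_s(m_s)$ by $r_s(\nu_s)$ using (5). The entropy terms cancel, leaving
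$$-f^*\le g-g^*\le f+LT\theta\|\Lambda-\Lambda^*\|.\tag{8}$$

Let $B$ and $B^*$ be the major player's total entropy bonuses under $p$ and $p^*$, averaged over $q$ and $q^*$ respectively. Lemma 2 gives
$$\mathbb E\langle q^*,\hat g\rangle+B^*\le V_t^0\le\mathbb E[\langle q,\hat g\rangle+B]+T\rho .$$
Telescoping (1) gives
$$V^{0*}=\langle q^*,g^*\rangle+B^*=\langle q,g^*\rangle+B+\eta\,\mathrm{KL}(q\|q^*).$$
Subtracting, and inserting (6)–(8) and Pinsker's inequality, we obtain
$$V_t^0-V^{0*}\ge\mathbb E\langle q^*,\hat g-g\rangle+\tfrac\eta2\mathbb EG^2,$$
$$V_t^0-V^{0*}\le2T\rho+\mathbb E\langle q,\hat g-g\rangle+LT\theta\,\mathbb E\langle q,\|\Lambda-\Lambda^*\|\rangle-\tfrac\eta2\mathbb E\|q-q^*\|^2 .$$
These two bounds imply the stated estimate on $|V_t^0-V^{0*}|$.

Now compare them, using $\langle q,\|\Lambda-\Lambda^*\|\rangle\le G+2\|q-q^*\|$. With $d'=G+\|q-q^*\|$ we get
$$\tfrac\eta4\,\mathbb Ed'^2\le2T\rho+4LT\theta\,\mathbb Ed' .$$
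Since $\alpha=\eta$ and $d=\theta+d'$, the claim follows as before. ∎

**Lemma 4.** *We have $S\le C\,\Gamma(T\delta)$. Moreover, for all $t,x,z,\mu',\mu''$,*
$$|V_t(x,z,\mu')-V_t(x,z,\mu'')|+|V^0_t(z,\mu')-V^0_t(z,\mu'')|\le C\,\Gamma(\|\mu'-\mu''\|+T\delta).\tag{9}$$

*Proof.* **Step 1: minor payoffs.** Fix the indices, the first state and action, and a minor history policy. Given the path, let $F$ and $F^*$ be its soft payoffs under the rewards $r_s(\nu_s)$ and $r_s(m_s^*)$, without the first entropy bonus. Since $|F|\le2T$,
$$|\langle q,F\rangle-\langle q^*,F^*\rangle|\le|\langle q-q^*,F\rangle|+LTD\le2LTd$$
in cases (a) and (c). In case (b), both maximizing policies depend only on exogenous histories. For them $\langle q-q^*,F\rangle=0$, so the same bound holds.

Apply the bound to the maximizer of Lemma 2 and to $\pi^*$. This gives $\|Q_{(k)}-Q^*\|_\infty\le2LT\,\mathbb E[d\mid k_t=k]$. By Jensen's inequality and Lemma 3,
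$$\Big(\sum_kw_k\|Q_{(k)}-Q^*\|^2_\infty\Big)^{1/2}\le C\,\Gamma(\theta).\tag{10}$$
Since $\varphi$ is $1$-Lipschitz, also $|V_t(x,z,\hat\mu)-V^*(x)|\le C\,\Gamma(\theta)$.

Let $\hat\mu'$ and $\hat\mu''$ be the representatives of $\mu'$ and $\mu''$. Compare both nodes with the single reference equilibrium started from $\mu=\hat\mu'$. Since $\|\hat\mu'-\hat\mu''\|\le\|\mu'-\mu''\|+2\delta$, this proves the minor part of (9).

**Step 2: major payoffs in cases (a) and (b).** In case (a), $Q^0_{(k)}=Q^{0*}$. In case (b), the law of the exogenous path does not depend on the major policy or on her first action. Replacing $\nu_s$ by $m_s^*$ therefore changes the payoff of any major policy by at most $LTD$. In both cases (10) holds for $Q^0$, and the major part of (9) follows as in Step 1.

**Step 3: major payoffs in case (c).** Apply the second claim of Lemma 3 at two nodes with a common reference equilibrium. Using $|V^0|\le2T$ and $\min(1,\rho)\le\sqrt\rho$, we get, at every time $s$,
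$$|V_s^0(z,\mu')-V_s^0(z,\mu'')|\le4T\sqrt\rho+CLT(\|\mu'-\mu''\|+T\delta).\tag{11}$$
Since $K\ge L^2T^2$, this proves the major part of (9).

Now take $\mu=\hat\mu$. Then $\nu_t=m_t$, so $\|\nu_t-m_t^*\|\le G\le d$. By (11) at time $t+1$,
$$\|Q^0_{(k_t)}-Q^0[m_t^*]\|_\infty\le4T\sqrt\rho+CLT(d+T\delta).$$
By Lemma 3, the $L_2$ norm of the right-hand side is at most $C\,\Gamma(T\delta)$.

**Step 4.** At each node take $\mu=\hat\mu$, so that $\theta=T\delta$. In (3), use the center $(Q^*,Q^{0*})$ in cases (a) and (b), and $(Q^*,Q^0[m^*_t])$ in case (c). This gives $S\le C\,\Gamma(T\delta)$. ∎

## Appendix D: Convergence and Approximate Nash Property

*Proof of Theorem 1.* **Step 1: closing the estimates.** By Lemma 4, $S\le C_1(KT\delta+\sqrt{KT\rho})$ for an absolute constant $C_1\ge1$. Choose $c=1/(32C_1^2)$. The step size condition says $KT\gamma/\eta\le c$, and in particular $\gamma\le1/2$. By (3) and $K\ge T^2$,
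$$\sqrt{KT\rho}\le2T\sqrt{Kw_0}+S\sqrt{8c}\le2Ke^{-\gamma n/2}+\frac{S}{2C_1}.$$
The last term can be absorbed into $S$. With $\Delta=e^{-\gamma n/2}+T\delta$, we obtain
$$S+\sqrt{KT\rho}\le CK\Delta.\tag{12}$$
Consequently, the right-hand side of (9) is at most $CK(\|\mu'-\mu''\|+\Delta)$.

**Step 2: one step of the actual game.** Suppose all players except possibly one follow the output policies. Condition on the past up to the states at time $t$. Let $\hat\mu$ be the representative of $\mu_t^N$, let $j$ be the index selected at $(t,z_t,\hat\mu)$, and put $\nu=\hat\mu\otimes\pi_{(j)}$.

Condition further on the actions and next states of the major player and of one tagged minor player, who is the deviator if a minor player deviates. The other minor players' actions and next states are independent across players, with laws given by $\pi_{(j)}$ and $P$. Replacing the tagged player by an independent compliant copy changes each empirical measure by at most $2/N$.

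For $N$ independent variables in a set of size $m$, the empirical measure has expected $L_1$ distance at most $\sqrt{m/N}$ from its mean. This follows by bounding each coordinate's variance and applying Cauchy–Schwarz. Hence, conditionally,
$$\mathbb E\|\nu_t^N-\nu\|\le\delta+\epsilon_N,\qquad\mathbb E\|\mu^N_{t+1}-\nu P_{z_t,b_t}\|\le\delta+\epsilon_N,\qquad\epsilon_N=3\sqrt{|\mathcal X||\mathcal U|/N}.$$
For $N=\infty$ the same bounds hold with $\epsilon_N=0$.

Now use Assumption 2, (9) and (12), and average over everything except the player's own action. If a minor player at $x$ chooses $u$, her expected reward plus $V_{t+1}$ is within $CK(\Delta+\epsilon_N)$ of $Q_{(j)}(x,u)$. The same holds for the major player, with $V_{t+1}^0$ and $Q^0_{(j)}(b)$.

**Step 3: telescoping.** Suppressing $x$, Lemma 1 and (1) give
$$\max Q_{(j)}\le\varphi(y_{(n+1)})+9S,$$
$$\langle\pi_{(j)},Q_{(j)}\rangle\ge\varphi(y_{(j)})-\eta\ell-9S\ge\varphi(y_{(n+1)})-\eta\ell-18S.$$
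The same inequalities hold for the major player. Recall that $\varphi(y_{(n+1)})=V_t$ and $V_t^0\le\varphi(y^0_{(n+1)})\le V^0_t+\eta\ell$.

Put $\zeta=\eta\ell+CK(\Delta+\epsilon_N)$. For either type of player, the expected reward plus next table value exceeds the current table value by at most $\zeta$, whatever action she takes. If she complies, it falls short of the current table value by at most $\zeta$.

Sum over time, using $V_T=V_T^0=0$. Any deviation earns at most the initial table value plus $T\zeta$, and compliance earns at least that value minus $T\zeta$. The gain from deviating is thus at most $2T\zeta$, which is the stated $\varepsilon$. The same two bounds prove the claim about the tables. ∎

## Appendix E: Lower Bounds

*Proof of Theorem 2.* Given the initial major state $z$, let $a_z$ be the fraction of minor players choosing $u=1$, and let $p_z$ be the inspection probability at the resulting MF. Put $s_z=c_z-p_z$ and $v_z=a_z-\frac12$.

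The best minor deviation gains $s_z^+-a_zs_z$, and the best major deviation gains $v_z^+-p_zv_z$. Both deviations can be taken Markov. Since $c_z\in[\frac14,\frac34]$, the two gains sum to
$$e_z=\tfrac12|s_z|+v_z^+-c_zv_z\ge\tfrac12|s_z|+\tfrac14|v_z|.\tag{13}$$
The total exploitability is $\mathcal E=\frac1M\sum_ze_z$.

*Part 1.* At least $M/2$ states satisfy $e_z\le2\mathcal E$. For these states, (13) gives $|s_z|\le4\mathcal E$ and $|v_z|\le8\mathcal E$. The corresponding fractions $a_z$ lie in at most $16\mathcal EM+2$ cells.

The inspection probability is constant on each cell, and the numbers $c_z$ have spacing $1/(2M)$. Each cell therefore accounts for at most $16\mathcal EM+1$ of these states. Hence $M/2\le(16\mathcal EM+2)^2$. For $M\ge32$ this gives
$$\mathcal E\ge\frac1{32\sqrt{2M}}=\frac{\sqrt\delta}{64}.$$

*Part 2.* The algorithm of Cui et al. (2024) averages exact best responses computed at the representatives, and its first update discards the initialization. At the final time, every such response inspects if the representative has $\mu(1)>\frac12$ and does not inspect if $\mu(1)<\frac12$. At most one representative has $\mu(1)=\frac12$.

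At each iterate, all $p_z$ thus lie in a set $\{0,1,\bar p\}$. Every $c_z$ is at distance at least $\frac14$ from $0$ and $1$, and at most $\lceil M/2\rceil$ of them are at distance less than $\frac18$ from $\bar p$. So $|s_z|\ge\frac18$ for at least $M/3$ states, and (13) gives $\mathcal E\ge1/48$. ∎
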